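# Asymptotic theory for Halton draws with an application to mixed logit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed logit models are commonly estimated by cutting one Halton sequence into blocks of $R$ draws, one block for each of $I$ individuals. We study this estimator for bounded attributes, a fixed number of random coefficients and a nondegenerate interior maximum, when $R$ and the starting index grow at most polynomially in $I$. It is asymptotically equivalent to maximum likelihood once $R\ge I^{1/4+\epsilon}$. For independent normal coefficients with nonzero variances, and for correlated ones under a condition on ties, we compute its bias up to $o(R^{-2}\log R)$. The leading term depends on the digits of $R$. The formula holds for all $R$ if the sequence is started at random, and for a set of $R$ of density one otherwise. On that set, and in every dimension, the exact threshold for equivalence is $I^{1/4}(\log I)^{1/2}$, provided an explicit vector is nonzero. This is always so in correctly specified binary models with independent normal coefficients. The main tool is a variance formula for Halton averages of a class of smooth Gaussian integrands, in which the power of the logarithm does not depend on the dimension.

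## 1. Introduction

The log-likelihood of a mixed logit model is a sum of logarithms of expectations, one for each of $I$ individuals. In practice each expectation is replaced by an average over $R$ draws. With independent pseudo-random draws, the resulting bias is of order $1/R$, and efficiency requires $R/\sqrt I\to\infty$ (Lee [7]). Bastin, Cirillo and Toint [1] placed this problem within nonconvex stochastic programming, studied the convergence of local solutions and gave a computable expression for the bias. They ended by asking for accurate counterparts of these results for quasi-Monte Carlo draws.

The question matters because, following Bhat [2] and Train [14], much applied work uses consecutive blocks of a single deterministic Halton sequence. The support for this scheme is mainly experimental, and it comes with two reservations. Performance deteriorates with the dimension (Bhat [3]), and it need not improve when draws are added (Train [15], Section 9.3.3).

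Existing theory does not determine how many such draws are needed. Griebel, Heiss, Oettershagen and Weiser [4] treat deterministic rules by making the integration error $o(I^{-1/2})$, which for Halton draws again calls for more than $\sqrt I$ of them. If the draws are randomized independently for each individual, the bias is governed by the integration variance (Munger et al. [9]), and this suggests the exponent $1/4$. But that argument concerns a different scheme and yields only upper bounds. Moreover, the classical bounds contain a power of $\log R$ that grows with the dimension (Halton [5], Wang and Hickernell [16]; see Owen [11] for a survey). They also assume bounded variation, which normal mixing does not guarantee. Owen and Pan [12] have asked whether such powers appear for the integrands met in practice.

Our first purpose is to find the actual size of the Halton error. For a class of smooth functions of a normal vector, we show that the variance of an average of $R$ consecutive draws with a random start is
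$$R^{-2}\Big(\sum_k J_k^2\,v_k(R)+o(\log R)\Big).$$
Here $J_k$ is the difference between the limits of the $k$-th marginal at $\pm\infty$, and $v_k(R)=O(\log R)$ is explicit. We view the sequence as a group rotation, as in Hellekalek [6]. The role of the end values is known in one dimension (see Pagès [13]). The main step is to prove that all interactions between coordinates are negligible. It uses linear forms in $p$-adic logarithms, a tool that Levin [8] applied to the discrepancy of the Halton sequence.

Our second purpose is to derive the limiting distribution of the estimator used in practice, under the conditions summarized in the abstract. To our knowledge, neither its bias nor a necessary and sufficient number of draws was previously known. The results also cover the digit scramblings used in [3].

Section 2 describes the draws and the estimation problem. Section 3 analyses Halton averages, and Section 4 the simulated estimators. Section 5 verifies the assumptions for mixed logit, and Section 6 concludes.

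## 2. Halton draws and mixed logit parameter estimation

### 2.1. Halton draws

Fix distinct primes $p_1,\dots,p_K$ and, for each $k$, a permutation $\psi_k$ of $\{0,\dots,p_k-1\}$ with $\psi_k(0)=0$. The identity permutations give the standard sequence. We drop the index $k$ when only one coordinate is involved. For a $p$-adic integer $x=\sum_{n\ge1}t_np^{n-1}$, put
$$u(x)=\sum_{n\ge1}\psi(t_n)p^{-n}.$$

Let $\Gamma=\prod_k\mathbb Z_{p_k}$, with the integers embedded diagonally, and let $\Phi$ and $\varphi$ be the standard normal distribution function and density. The draw with index $x\in\Gamma$ is
$$\gamma(x)=\big(\Phi^{-1}(u_k(x_k))\big)_{k\le K}.$$
It is standard normal under the Haar probability of $\Gamma$. We write $\|\cdot\|$ for the norm of $L^2(\Gamma)$.

A *cell of level $n$* is an interval $[jp^{-n},(j+1)p^{-n})$ in $[0,1)$. Through $u$, these cells correspond to the residue classes modulo $p^n$, exactly on the positive integers and almost everywhere on $\mathbb Z_p$. A product of cells thus corresponds to a residue class modulo some $B=\prod p_k^{n_k}$, which we call a *cylinder*. For $F:\mathbb R^K\to\mathbb R$, we define
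$$S_RF(x)=\sum_{r=0}^{R-1}F(\gamma(x+r))-R\,E[F(\boldsymbol\gamma)],\qquad \boldsymbol\gamma\sim N(0,\mathrm{Id}).$$

### 2.2. The estimation problem

Let $w_i$ collect the attributes and the choice of individual $i$. Let $L(\gamma,\theta,w)$ be the probability of that choice given $\gamma$, where $\theta$ lies in a compact convex set $\Theta$. Given a starting index $s\ge1$, individual $i$ receives the $R$ draws beginning at $s_i=s+(i-1)R$. With $P(\theta,w)=E[L(\boldsymbol\gamma,\theta,w)]$, the true and simulated log-likelihoods are
$$LL(\theta)=\frac1I\sum_{i=1}^I\log P(\theta,w_i),\qquad SLL^R(\theta)=\frac1I\sum_{i=1}^I\log\frac1R\sum_{r=0}^{R-1}L(\gamma(s_i+r),\theta,w_i).$$

Throughout, $K$ is fixed, $R\ge16$ and $e(t)=e^{2\pi\mathrm it}$. The letters $C$ and $c$ denote positive constants that may change from line to line. They depend only on the bases and on the constants in our assumptions.

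## 3. The error of Halton sample averages

For $A\subset\{1,\dots,K\}$, let $F_A$ be the marginal obtained by integrating the variables outside $A$ against the normal density. We write $F_k$ for $F_{\{k\}}$.

**Definition 3.1.** A smooth function $F$ is *moderate* if $|\partial^\alpha F(\gamma)|\le C_0e^{C_0|\gamma|}$ for all $\alpha\in\{0,1,2\}^K$. It is *regular* if, in addition,
$$\int_{\mathbb R}|F_k'|\le C_0\quad\text{for all }k,\tag{3.1}$$
and if, whenever $|A|\ge2$, $\alpha\in\{1,2\}^A$ and $\rho\ge1$,
$$\int_{[-\rho,\rho]^A}|\partial^\alpha F_A|^2\prod_{k\in A}\frac{d\gamma_k}{1+|\gamma_k|}\le C_0\,\rho^{5/4}.\tag{3.2}$$
The *jumps* of a regular function are $J_k(F)=F_k(+\infty)-F_k(-\infty)$.

Condition (3.2) always holds when the derivatives of $F$ are bounded.

### 3.1. Worst-case bounds

We start with Halton's bound [5], combined with a truncation in the spirit of Owen [10]. The argument will be used again in Section 4.

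**Lemma 3.1.** *Let $x\ge1$ and $N\ge2$ be integers.*

*(i) The number of $r\in\{0,\dots,N-1\}$ for which $\gamma(x+r)$ lies in an orthant $\{\gamma<y\}$ differs from $N\prod_k\Phi(y_k)$ by at most $C(\log N)^K$.*

*(ii) If $F$ is moderate and $M=\log N+\max_{r<N}|\gamma(x+r)|^2$, then $|S_NF(x)|\le Ce^{C\sqrt M}$.*

*Proof.* Round each $\Phi(y_k)$ down and up to a multiple of $p_k^{-n_k}$, where $p_k^{n_k}$ is the first power of $p_k$ exceeding $N$. The orthant then lies between two disjoint unions of $O((\log N)^K)$ cylinders, whose measures differ by $O(1/N)$. Among $N$ consecutive integers, the count in a cylinder differs by at most one from $N$ times its measure. This proves (i).

For (ii), put $\rho=2\sqrt M$ and $\tilde F(\gamma)=F(\gamma)\prod_k\zeta(\gamma_k/\rho)$. Here $\zeta$ is a fixed smooth cutoff, equal to one on $[-1,1]$ and supported in $[-2,2]$. Then $\tilde F=F$ at the $N$ draws, and $E|F-\tilde F|\le Ce^{-\rho^2/4}\le C/N$. Moreover,
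$$\tilde F(\gamma)=(-1)^K\int\mathbf 1\{\gamma<y\}\,\partial_1\cdots\partial_K\tilde F(y)\,dy,\qquad\int|\partial_1\cdots\partial_K\tilde F|\le Ce^{C\rho}.\tag{3.3}$$
The conclusion follows from (i). $\square$

### 3.2. Functions of one variable

The nontrivial characters of $\Gamma$ are
$$\chi(x)=\prod_{k\in A}e(a_kx_k/p_k^{n_k}),\qquad A\ne\emptyset,\quad n_k\ge1,\quad p_k\nmid a_k.$$
Fix $A$ and $n=(n_k)$, and let $B=\prod_{k\in A}p_k^{n_k}$. By the Chinese remainder theorem, the relation $\chi(1)=e(b/B)$ matches these characters with the residues $b$ coprime to $B$. We take $|b|\le B/2$.

Let $\hat F(\chi)$ be the Fourier coefficient of $F\circ\gamma$. Parseval's identity gives
$$\|S_RF\|^2=\sum_{\chi\ne1}|\hat F(\chi)|^2\frac{\sin^2(\pi Rb/B)}{\sin^2(\pi b/B)}\le\sum_{\chi\ne1}\frac{|B\hat F(\chi)|^2}{|b|^{3/2}}\min\Big(1,\frac RB\Big)^{1/2},\tag{3.4}$$
because the ratio of squared sines is at most $B^2\min(R/B,1/|b|)^2$.

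To estimate the coefficients, we introduce for one coordinate the primitive
$$W(y)=p^n\int_0^ye\big(-a\,u^{-1}(t)/p^n\big)\,dt,\qquad 0\le y\le1.$$
We denote by $\langle a\rangle_j$ the distance from $a$ to $p^j\mathbb Z$.

**Lemma 3.2.** *Suppose that $p\nmid a$. Then $|W(y)|\le\min(p,\,p^ny,\,p^n(1-y))$. For $0\le l<n$ and $0\le x<p^l$, the mean of $W$ over the level-$l$ cell of $x$ is $\omega\,e(-ax/p^n)$, where $\omega$ does not depend on $x$ and $|\omega|\le p^2/\langle a\rangle_{n-l}$.*

*Proof.* Let $0\le x'<p^{n-1}$. On the level-$(n-1)$ cell of $x'$, the integrand is $e(-ax'/p^n)e(-at_n/p)$, which has integral zero. Hence $W$ vanishes at the ends of these cells. On each of them, it equals $e(-ax'/p^n)$ times a translate of one fixed function bounded by $p$. This gives the first claim.

For the second, put $j=n-l$ and average over $x'=x+p^lt$, $0\le t<p^{j-1}$. It suffices to note that
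$$\Big|p^{1-j}\sum_{t<p^{j-1}}e(-at/p^j)\Big|\le\frac{p}{2\langle a\rangle_j}.\qquad\square$$

Since $W\circ\Phi$ has Gaussian decay, integration by parts gives, with $\partial_A=\prod_{k\in A}\partial_k$,
$$B\hat F(\chi)=(-1)^{|A|}\int_{\mathbb R^A}\partial_AF_A(\gamma)\prod_{k\in A}W_k(\Phi(\gamma_k))\,d\gamma.\tag{3.5}$$

The leading term of the error will be carried by the sums $U_k=S_R[\Phi(\gamma_k)]$. To describe their variances, we define
$$\tau(a)=\Big|\sin\frac{\pi a}p\sum_{t=0}^{p-1}\psi(t)e(-at/p)\Big|,\qquad\Upsilon(y)=\sum_{a\in\mathbb Z\setminus p\mathbb Z}\frac{\tau(a)^2\sin^2(\pi ay)}{(\pi a)^4},$$
and
$$v(R)=\sum_{n\ge1}\Upsilon(R/p^n).\tag{3.6}$$
The function $\Upsilon$ is continuous and $1$-periodic, and $\Upsilon(y)\le C\min(1,y^2)$. Hence $v(R)\le C\log R$.

**Lemma 3.3.** *(i) $\|U_k\|^2=v_k(R)+O(1)$.*

*(ii) Let $f$ be a $C^1$ function of one coordinate, with $f'\in L^1(\mathbb R)$ and $\int f'=0$. Then $\|S_Rf\|^2\le C(\int|f'|)^2\log R$, and $\|S_Rf\|^2=o(\log R)$.*

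*Proof.* Only the $n$-th digit contributes to the coefficient of $u$ at the frequency $a/p^n$. Summing a geometric series shows that this coefficient has modulus $p^{-2n}\tau(a)/|\sin(\pi a/p^n)|$. Insert this value in the equality (3.4), and use $|\sin^{-4}y-y^{-4}|\le Cy^{-2}$ on $(0,\pi/2]$. Level $n$ then contributes $\Upsilon(R/p^n)+O(p^{-2n})$, which proves (i).

For (ii), let $h=(f\circ\Phi^{-1})'$. This function is integrable on $(0,1)$ and has mean zero. By (3.5), $p^n\hat f(a/p^n)=-\int hW$, which is at most $p\int|f'|$ in modulus.

For fixed $a$, this quantity tends to zero as $n\to\infty$. Indeed, by approximation in $L^1$, we may assume that $h$ has mean zero and is constant on the cells of some level $l$. The claim then follows from Lemma 3.2, since $e(-ax/p^n)\to1$ for each $x<p^l$.

Consequently the numbers $\epsilon_n=\sum_a|p^n\hat f(a/p^n)|^2|a|^{-3/2}$ are bounded by $C(\int|f'|)^2$ and tend to zero. By (3.4),
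$$\|S_Rf\|^2\le\sum_n\epsilon_n\min(1,R/p^n)^{1/2},$$
and both assertions follow. $\square$

### 3.3. Interactions

Let $F^\circ$ be the part of the Fourier series of $F$ with $|A|\ge2$. About $(\log R)^{|A|}$ levels $n$ enter (3.4), so bounding each by a constant is not enough. We show instead that each level depends mainly on its own region of $\mathbb R^A$. This requires the following case of a theorem of Yu [17].

*Let $p$ be a prime and $q\ge1$ an integer. There is a constant $C(p,q)$ with the following property. Let $\alpha_1,\dots,\alpha_q$ be nonzero rationals, the numerator and denominator of $\alpha_j$ being at most $H_j\ge3$ in modulus. Let $m_1,\dots,m_q$ be integers of modulus at most $N\ge3$. If $\prod\alpha_j^{m_j}\ne1$, then*
$$\operatorname{ord}_p\Big(\prod_j\alpha_j^{m_j}-1\Big)\le C(p,q)\,\log N\,\prod_j\log H_j.\tag{3.7}$$

**Lemma 3.4.** *If $F$ is regular, then $\|S_RF^\circ\|^2\le C(\log R)^{5/8}(\log\log R)^{2K}$.*

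*Proof.* Fix $A$ with $|A|\ge2$, and a character with data $n$, $B$ and $b$. Put $|n|=\max_kn_k$ and $\ell=\log(3|n|)$.

We first show that the numbers $\langle a_k\rangle_j$ grow with $j$. Fix $k\in A$ and let $B'=B/p_k^{n_k}>1$, so that $b\equiv a_kB'\pmod{p_k^{n_k}}$. For $1\le j\le n_k$, choose $a'\equiv a_k\pmod{p_k^j}$ with $|a'|=\langle a_k\rangle_j$. Then $p_k^j$ divides $a'B'-b$. This integer is nonzero, because $b$ is coprime to $B'>1$.

Since $p_k\nmid b$, applying (3.7) to $(a'/b)\prod_{l\in A\setminus\{k\}}p_l^{n_l}$ gives $j\le C\ell\log(3|a'b|)$. Thus $1/\langle a_k\rangle_j\le3|b|e^{-j/(C\ell)}$. The left-hand side is also at most one, so that
$$1/\langle a_k\rangle_j\le C|b|^{1/(8K)}e^{-cj/\ell},\tag{3.8}$$
where we may take $c\le1/2$.

We next localize the integral (3.5). For one coordinate, set
$$T_1=\{y:\Phi(-|y|)>p^{-2}\},\qquad T_m=\{y:p^{-m-1}<\Phi(-|y|)\le p^{-m}\}\quad(m\ge2).$$
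By Mills' ratio, $1+|y|\asymp\sqrt m$ and $\varphi(y)\asymp p^{-m}\sqrt m$ on $T_m$. Each of the one or two intervals forming $T_m$ therefore has length $\asymp m^{-1/2}$. We claim that, for every interval $T\subset T_m$,
$$\Big|\int_TW_k(\Phi(y))\,dy\Big|\le Cm^{-1/2}\lambda,\qquad\lambda=|b|^{1/(8K)}e^{-c|n_k-m|/\ell}.\tag{3.9}$$

If $m>n_k$, this follows from $|W_k\circ\Phi|\le p^{n_k-m}$ on $T_m$. Suppose that $m\le n_k$. Up to a null set, any subinterval of $\Phi(T)$ is a disjoint union of cells, with at most $2p$ cells of each level $l\ge m-1$. By Lemma 3.2 and (3.8), the integral of $W_k$ over such a subinterval is bounded by
$$C|b|^{1/(8K)}\sum_{l\ge m-1}p^{-l}e^{-c(n_k-l)/\ell}\le Cp^{-m}\lambda.$$
For $l\ge n_k$ we have used only $|W_k|\le p$. The change of variable $t=\Phi(y)$ introduces the weight $1/\varphi(\Phi^{-1}(t))$. This weight is at most $Cp^mm^{-1/2}$ and is monotone on each side of $1/2$. The second mean value theorem now gives (3.9).

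It follows that, on each interval forming $T_m$, we can write $W_k\circ\Phi=\bar W+Y'$. Here $\bar W$ is constant, $Y$ vanishes at both ends, and $|\bar W|+|Y|\le C\lambda$. For a multi-index $m$, let $T_m$ be the product of the sets $T_{m_k}$, and put
$$\delta_m=\sum_{\alpha\in\{1,2\}^A}\int_{T_m}|\partial^\alpha F_A|.$$
Splitting (3.5) into boxes and integrating by parts in each variable, we obtain
$$|B\hat F(\chi)|\le C|b|^{1/8}D_n,\qquad D_n=\sum_m\delta_m\exp\Big(-\frac c\ell\sum_{k\in A}|n_k-m_k|\Big).$$
Since $\sum_b|b|^{1/4-3/2}<\infty$, the contribution of $A$ to (3.4) is at most
$$C\sum_nD_n^2\min(1,R/B)^{1/2}.\tag{3.10}$$

It remains to sum over $n$. The volume of $T_m$ is comparable to the values of $\prod_k(1+|\gamma_k|)^{-1}$ on $T_m$. The Cauchy–Schwarz inequality and (3.2) therefore give
$$\sum_{|m|\le t}\delta_m^2\le Ct^{5/8},$$
and in particular $\delta_m\le C|m|$.

Let $n_0=\lceil4\log_2R\rceil$. For $|n|>n_0$ we have $D_n\le C|n|^2$ and $R/B\le2^{-3|n|/4}$, so these terms contribute $O(1)$ to (3.10). For $|n|\le n_0$ we may replace $\ell$ by $\ell_0=\log(3n_0)$. The part of $D_n$ with $|m|>2n_0$ then decays faster than any power of $n_0$. The remaining part is the convolution of $(\delta_m)_{|m|\le2n_0}$ with a kernel of total mass at most $C\ell_0^K$. By Young's inequality, (3.10) is at most $C\ell_0^{2K}n_0^{5/8}$. $\square$

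### 3.4. The variance formula

**Theorem 3.1.** *If $F$ is regular, then $\|S_RF-\sum_kJ_k(F)U_k\|^2=o(\log R)$, and*
$$\|S_RF\|^2=\sum_{k=1}^KJ_k(F)^2v_k(R)+o(\log R).$$

*Proof.* We have
$$S_RF=\sum_kJ_k(F)U_k+\sum_kS_R[F_k-J_k(F)\Phi(\gamma_k)]+S_RF^\circ.\tag{3.11}$$
The last two terms are covered by Lemmas 3.3(ii) and 3.4. The $U_k$ are independent and centred, and Lemma 3.3(i) gives their variances. $\square$

With a Haar-distributed start, the root mean square error of the Halton average of a regular function is thus $O(\sqrt{\log R}/R)$ in every dimension. The typical size of $v_k$ is governed by the constant
$$\kappa_k=\frac1{\log p_k}\int_0^1\Upsilon_k>0.$$
We also need the largest divisor $Q(R)$ of $R$ that is a product of powers of the bases.

**Lemma 3.5.** *There is a set $\mathcal R$ of integers, of natural density one, on which $Q(R)\le(\log R)^{1/3}$ and along which $v_k(R)/\log R\to\kappa_k$ for every $k$.*

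*Proof.* Let $R$ be uniform on $\{0,\dots,p^N-1\}$, so that its digits are independent. The terms of (3.6) with $n>N$ total $O(1)$. For $l<n\le N$, the term $\Upsilon(R/p^n)$ is uniformly close, when $l$ is large, to a fixed function of $l$ consecutive digits. The mean of that function is close to $\int_0^1\Upsilon$. By the law of large numbers, $v(R)/N\to\int_0^1\Upsilon$ in probability. Hence $\{R:|v(R)/\log R-\kappa|>\epsilon\}$ has density zero for each $\epsilon>0$.

The set $\{R:Q(R)>t\}$ has upper density at most $\sum_{B>t}1/B$, where $B$ runs over the products of powers of the bases. This bound tends to zero as $t\to\infty$. A diagonal argument completes the proof. $\square$

For the standard sequence, $\tau(a)=p/2$. Write $\{y\}$ for the fractional part of $y$. The identity $\sum_{a\ne0}\sin^2(\pi ay)/(\pi a)^4=\{y\}^2(1-\{y\})^2/3$ then gives
$$v(R)=\frac{p^4-1}{12p^2}\sum_{n\ge1}\Big\{\frac R{p^n}\Big\}^2\Big(1-\Big\{\frac R{p^n}\Big\}\Big)^2,\qquad\kappa=\frac{p^4-1}{360\,p^2\log p}.\tag{3.12}$$

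## 4. Convergence of the simulated estimators

### 4.1. Arbitrary numbers of draws

We return to the problem of Section 2.2 and make the following assumptions. The model need not be correctly specified.

**A.0** The $w_i$ are independent and identically distributed, and independent of $s$.

**A.1** The function $L$ takes values in $(0,1]$, is measurable in $w$ and is smooth in $(\gamma,\theta)$. Uniformly in $(\theta,w)$, each of its derivatives has a bound of the form $Ce^{C|\gamma|}$, and $L$ is bounded away from zero on compact sets of $\gamma$.

**A.2** The function $\mathcal L(\theta)=E[\log P(\theta,w)]$ has an interior critical point $\theta^*$ at which $H=-\nabla^2\mathcal L(\theta^*)$ is positive definite.

**A.3** As $I\to\infty$, we have $R\to\infty$ and $s+R\le I^{C_0}$.

The block starts $s_i$ all lie in the coset $s+Q\Gamma$, where $Q=Q(R)$. Let $\mu_s$ be the uniform probability on this coset, with inner product $\langle\cdot,\cdot\rangle_s$ and norm $\|\cdot\|_s$. Its density with respect to Haar measure is at most $Q$.

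**Lemma 4.1.** *Assume A.3. The following statements hold uniformly in $s$ and over functions that are moderate with a given constant.*

*(i) $|S_RF(s_i)|\le Y_i$, where $Y_i\ge1$ does not depend on $F$ and $I^{-1}\sum_iY_i^q=R^{o(1)}$ for each fixed $q$.*

*(ii) $|\sum_iS_RF(s_i)|\le I^{o(1)}$.*

*(iii) $|I^{-1}\sum_iS_RF(s_i)S_RG(s_i)-\langle S_RF,S_RG\rangle_s|\le R^2I^{-1+o(1)}$.*

*Proof.* For an integer $x\ge1$, we have $1/(px)\le u(x)\le1-1/(px)$. All the draws used therefore satisfy $|\gamma|^2\le C\log I$. Since the blocks are consecutive, $\sum_iS_RF(s_i)=S_{IR}F(s)$, and (ii) follows from Lemma 3.1.

For $t\ge0$, a draw with $\gamma_k^2>2\log R+t$ lies in one of two cells of length at most $p_ke^{-t/2}/R$. The proportion of blocks containing such a draw is thus at most $C(e^{-t/2}+1/I)$, and it is zero for $t>C\log I$. Let $M_i$ be the quantity $M$ of Lemma 3.1 for block $i$. Integrating over $t$ shows that, for each fixed $q$, the average of $e^{q\sqrt{M_i}}$ is $e^{O(\sqrt{\log R})}$. This proves (i).

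For (iii), we may assume that $F$ and $G$ have mean zero. For each $r,r'<R$, it suffices to show that the average of $F(\gamma(x+r))G(\gamma(x+r'))$ over $x=s_1,\dots,s_I$ is within $I^{-1+o(1)}$ of its $\mu_s$-integral.

Truncate $F$ and $G$ as in Lemma 3.1, with $\rho$ a large multiple of $\sqrt{\log I}$. The average is unchanged, and the integral changes by $O(1/I)$ because $Q\le I^{C_0}$. By (3.3), at the cost of a factor $I^{o(1)}$, we may replace $F$ and $G$ by indicators of orthants.

Now round their corners at precision $1/(IR)$. Translates and nonempty intersections of cylinders are cylinders. The relevant set of $x$ therefore lies between two disjoint unions of $O((\log I)^{2K})$ cylinders, whose $\mu_s$-measures differ by $O(1/I)$.

Finally, consider a cylinder of modulus $B$. The $s_i$ run cyclically through the classes modulo $B$ that are congruent to $s$ modulo $\gcd(R,B)=\gcd(Q,B)$, and $\mu_s$ is uniform on the same classes. The number of $s_i$ in the cylinder thus differs by at most one from $I$ times its $\mu_s$-measure. This proves (iii). $\square$

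Part (ii) is a precise form of Train's observation [14] that the errors of successive individuals compensate for each other. We now put
$$F_w(\gamma)=\frac{L(\gamma,\theta^*,w)}{P(\theta^*,w)},\qquad G_w(\gamma)=\nabla_\theta\frac{L(\gamma,\theta,w)}{P(\theta,w)}\Big|_{\theta=\theta^*}.$$

**Theorem 4.1.** *Assume that A.0–A.3 hold. There is a ball around $\theta^*$ on which, with probability tending to one, $LL$ and $SLL^R$ are strictly concave and have unique critical points $\theta_I$ and $\theta_I^R$. Both converge to $\theta^*$ in probability and, for every $\epsilon>0$,*
$$\theta_I^R-\theta_I=O_p(R^{-2+\epsilon})+o_p(I^{-1/2}).$$
*In particular, $\sqrt I(\theta_I^R-\theta_I)\to0$ in probability if $R\ge I^{1/4+\epsilon}$. If $\theta^*$ is the unique global maximizer of $\mathcal L$, these points are global maximizers with probability tending to one.*

*Proof.* By Lemma 3.1(i), for large $R$ at least half the draws of every block lie in a fixed cube. The true and simulated probabilities are therefore bounded away from zero. Lemma 4.1(i) then shows that $SLL^R-LL$ and its first two derivatives are at most $R^{-1+o(1)}$, uniformly on $\Theta$. By the uniform law of large numbers, $LL$ converges to $\mathcal L$ with two derivatives.

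This proves the statements on concavity, consistency and global maximizers. Since $\nabla LL(\theta^*)=O_p(I^{-1/2})$, expanding both first-order conditions at $\theta^*$ gives
$$\theta_I^R-\theta_I=(H^{-1}+o_p(1))D+o_p(I^{-1/2}),\qquad D=\nabla SLL^R(\theta^*)-\nabla LL(\theta^*).\tag{4.1}$$

Let $f_i=R^{-1}S_RF_{w_i}(s_i)$ and $g_i=R^{-1}S_RG_{w_i}(s_i)$. Then $1+f_i\ge c$, and Lemma 4.1(i) gives
$$D=\frac1I\sum_i\frac{g_i}{1+f_i}=\frac1I\sum_ig_i-\frac1I\sum_if_ig_i+O(R^{-3+o(1)}).\tag{4.2}$$

Given $s$, the pairs $(f_i,g_i)$ are independent. The two averages on the right therefore have conditional variances at most $I^{-1}R^{-2+o(1)}$, so each is within $o_p(I^{-1/2})$ of its conditional mean. The first mean is at most $I^{-1+o(1)}$, by Lemma 4.1(ii) applied to $E_wG_w$. The second is at most $R^{-2+o(1)}$, by Lemma 4.1(i). $\square$

### 4.2. The simulation bias

Identifying the second mean in (4.2) requires two more assumptions.

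**A.4** Either $Q(R)\le(\log R)^{1/3}$, or $s$ is uniformly distributed on $\{1,\dots,s_{\max}\}$ with $s_{\max}\ge R$.

**A.5** The function $L(\cdot,\theta^*,w)$ and the components of $\nabla_\theta L(\cdot,\theta^*,w)$ are regular, with a constant independent of $w$.

The first case of A.4 involves no randomization. It includes all $R\in\mathcal R$ and all $R$ coprime to the bases. The second case allows every $R$ and uses one random integer for the whole population. We define the vectors
$$d_k=-E_w[J_k(F_w)J_k(G_w)],\qquad d=\sum_k\kappa_kd_k.$$

**Theorem 4.2 (Bias of the Halton estimator).** *Assume that A.0–A.5 hold. Then*
$$\theta_I^R-\theta_I=\frac1{R^2}\sum_{k=1}^Kv_k(R)H^{-1}d_k+o_p\Big(\frac{\log R}{R^2}+\frac1{\sqrt I}\Big).\tag{4.3}$$
*Moreover, for every $\epsilon>0$,*
$$E[SLL^R(\theta^*)-LL(\theta^*)\mid s]=-\frac1{2R^2}\sum_{k=1}^Kv_k(R)E_w[J_k(F_w)^2]+o_p\Big(\frac{\log R}{R^2}\Big)+O(I^{-1+\epsilon}).\tag{4.4}$$

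*Proof.* We transfer the estimates for (3.11) from Haar measure to $\mu_s$.

Consider first a function $f$ of one coordinate with $f'\in L^1$. Let $p^\nu$ be the largest power of its base that divides $R$. For $0\le t<p^\nu$,
$$S_Rf(x+t)-S_Rf(x)=\sum_{r<t}\big[f(\gamma(x+R+r))-f(\gamma(x+r))\big].$$
The two points in each bracket lie in the same cell of level $\nu$, and different $r$ give different cells. The sum is therefore at most $\int|f'|$ in modulus. Since $\|S_Rf\|^2$ is the average of $\|S_Rf\|_{s+t}^2$ over these $t$, we obtain
$$\big|\,\|S_Rf\|_s-\|S_Rf\|\,\big|\le\int|f'|.\tag{4.5}$$

In particular, $\|U_k\|_s^2=v_k(R)+O(\sqrt{\log R})$. The $U_k$ are independent under $\mu_s$, which is a product measure. They are also centred, because $x+r$ has the Haar distribution when $x\sim\mu_s$ and $r$ is uniform on $\{0,\dots,R-1\}$.

Now take for $F$ in (3.11) either $F_w$ or a component of $G_w$. These functions are regular, uniformly in $w$. By (4.5), Lemma 3.3(ii) and dominated convergence, the squared $\mu_s$-norm of the middle term of (3.11) has $w$-expectation $o(\log R)$, uniformly in $s$.

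For the last term, the first case of A.4 and Lemma 3.4 give
$$E_w\|S_RF^\circ\|_s^2\le Q\,E_w\|S_RF^\circ\|^2\le C(\log R)^{23/24}(\log\log R)^{2K}=o(\log R).$$
In the second case, each residue of $s$ modulo $Q$ has probability at most $2/Q$. Hence $E_sE_w\|S_RF^\circ\|_s^2\le2E_w\|S_RF^\circ\|^2$, and Markov's inequality gives $E_w\|S_RF^\circ\|_s^2=o_p(\log R)$.

In both cases, the Cauchy–Schwarz inequality yields
$$E_w\langle S_RF_w,S_RG_w\rangle_s=-\sum_kv_k(R)d_k+o_p(\log R).$$
By Lemma 4.1(iii), the conditional mean of $I^{-1}\sum_if_ig_i$ equals $R^{-2}$ times this quantity, up to $I^{-1+o(1)}$. Substituting in (4.2) and (4.1) proves (4.3).

For (4.4), note that $SLL^R(\theta^*)-LL(\theta^*)$ is the average of $\log(1+f_i)=f_i-f_i^2/2+O(|f_i|^3)$. The same estimates apply, with $F_w$ in place of $G_w$. $\square$

### 4.3. Asymptotic behaviour

We can now state the Halton counterpart of the classical regimes recalled in Section 5.2.1 of [1]. Let $\Sigma$ be the covariance matrix of $\nabla\log P(\theta^*,w)$.

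**Corollary 4.1.** *Assume that A.0–A.3 and A.5 hold, and that $R\in\mathcal R$. Put $\lambda_I=\sqrt I\,R^{-2}\log R$.*

*(i) If $\lambda_I\to\lambda<\infty$, then $\sqrt I(\theta_I^R-\theta^*)\Rightarrow N(\lambda H^{-1}d,\ H^{-1}\Sigma H^{-1})$.*

*(ii) If $\lambda_I\to\infty$, then $R^2(\log R)^{-1}(\theta_I^R-\theta^*)\to H^{-1}d$ in probability.*

*(iii) If $d\ne0$, then $\sqrt I(\theta_I^R-\theta_I)\to0$ in probability if and only if*
$$\frac R{I^{1/4}(\log I)^{1/2}}\to\infty.\tag{4.6}$$

*Proof.* By (4.3) and Lemma 3.5,
$$\sqrt I(\theta_I^R-\theta_I)=\lambda_I(H^{-1}d+o_p(1))+o_p(1).$$
We also have $\sqrt I(\theta_I-\theta^*)\Rightarrow N(0,H^{-1}\Sigma H^{-1})$, which gives (i) and (ii).

The function $R^{-2}\log R$ is decreasing, and $\lambda_I\to1/(4t^2)$ when $R\sim tI^{1/4}(\log I)^{1/2}$. Hence (4.6) is equivalent to $\lambda_I\to0$, which gives (iii). $\square$

Since $v_k(R)\le C\log R$, condition (4.6) is sufficient whenever A.0–A.5 hold, whether or not $R\in\mathcal R$ or $d\ne0$.

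## 5. Application to mixed logit problems

### 5.1. Convergence

In a mixed logit model, $L$ is the probability $L_j=e^{V_j}/\sum_le^{V_l}$ of the chosen alternative $j$. We suppose that the number of alternatives is bounded. Panels of bounded length are included, because a product of logit probabilities is a logit probability over sequences of choices.

Assumption A.1 holds if the utilities are smooth and if they and their derivatives have uniform bounds of the form $Ce^{C|\gamma|}$. With bounded attributes, Theorem 4.1 thus covers normal and lognormal coefficients, correlated or not. For the exact bias we consider normal coefficients.

**A.5ml** The utilities are $V_j=c_{j0}(\theta,w)+\sum_{k=1}^Kc_{jk}(\theta,w)\gamma_k$, where the $c_{jk}$ are smooth in $\theta$ and uniformly bounded, as is each of their derivatives. On a ball around $\theta^*$, the differences $\Delta_k^{jl}=c_{jk}-c_{lk}$ satisfy
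$$|\nabla_\theta\Delta_k^{jl}|\le C|\Delta_k^{jl}|\qquad(k\ge1).\tag{5.1}$$

The basic example has bounded attributes $X_j$ and independent coefficients:
$$V_j=\mu^TX_j+\sum_{k=1}^K\sigma_k\gamma_kX_{jk},\qquad\theta=(\mu,\sigma).\tag{5.2}$$
Here (5.1) holds as soon as every $\sigma_k^*$ is nonzero.

For correlated coefficients parametrized by a Cholesky factor, each $\Delta_k^{jl}$ is linear in $\theta$. If the attributes take finitely many values, as in a stated choice design, (5.1) then holds for all $\theta^*$ outside finitely many hyperplanes.

Let $P^{k+}(\theta,w)$ be the mixed logit probability of the observed choice when only the alternatives with the largest $c_{jk}$ are offered. It is zero if the observed choice is not among them. Define $P^{k-}$ in the same way from the smallest $c_{jk}$.

**Theorem 5.1 (Halton bias for mixed logit).** *Assume that A.0, A.2–A.4 and A.5ml hold. Then (4.3) and (4.4) hold with*
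$$J_k(F_w)=\frac{P^{k+}-P^{k-}}P,\qquad d_k=-\frac12E_w\Big[\nabla_\theta\Big(\frac{P^{k+}-P^{k-}}P\Big)^2\Big],\tag{5.3}$$
*both evaluated at $\theta^*$. If $R\in\mathcal R$, Corollary 4.1 applies.*

*Proof.* Assumption A.1 is immediate, so we verify A.5. With $\gamma_0=1$,
$$\partial_kL_j=\sum_l\Delta_k^{jl}L_jL_l,\qquad\nabla_\theta L_j=\sum_l\sum_{k=0}^K\gamma_k\nabla_\theta\Delta_k^{jl}\,L_jL_l.\tag{5.4}$$
In view of (5.1), it suffices to prove that $L_j$, $L_jL_l$ and $\Psi=\gamma_k\Delta_k^{jl}L_jL_l$, for $k\ge1$, are uniformly regular. Put
$$\Omega_k=\sum_{j,l}|\Delta_k^{jl}|L_jL_l,\qquad\Xi_k=\sum_{j,l}(\Delta_k^{jl})^2L_jL_l,$$
so that $\Omega_k^2\le\Xi_k$. Let $\gamma_{-k}$ denote the coordinates other than $\gamma_k$. Using $L_jL_l\le e^{-|V_j-V_l|}$ and substituting $y=\Delta_k^{jl}\gamma_k$ in each nonzero term, we find
$$\int\Omega_k\,d\gamma_k\le C,\qquad\int(1+|\gamma_k|)\,\Xi_k\,d\gamma_k\le C(1+|\gamma_{-k}|).\tag{5.5}$$

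The functions $L_j$ and $L_jL_l$ have bounded derivatives, which gives (3.2). Their derivatives in $\gamma_k$ are $O(\Omega_k)$, which gives (3.1).

We turn to $\Psi$, for which we may assume $j\ne l$. If $m\ne k$, then $|\partial_m\Psi|\le C|\gamma_k|\Omega_m$. For the derivative in $\gamma_k$, let $\eta_j=c_{jk}-\sum_qL_qc_{qk}$. Then $\Delta_k^{jl}=\eta_j-\eta_l$ and $\partial_k(L_jL_l)=(\eta_j+\eta_l)L_jL_l$, while $\Xi_k=2\sum_qL_q\eta_q^2$. Hence
$$|\partial_k\Psi|\le\Omega_k+|\gamma_k|\,|\eta_j^2-\eta_l^2|L_jL_l\le\Omega_k+|\gamma_k|\Xi_k.$$
Condition (3.1) now follows from (5.5).

Every $\gamma$-derivative of $L_jL_l$ is $O(L_jL_l)$, so $|\partial^\alpha\Psi|\le C(1+|\gamma_k|)\Omega_k$. If $k\notin A$, the derivatives of $\Psi_A$ are therefore bounded. If $k\in A$, apply Jensen's inequality to the marginal and integrate first in $\gamma_k$, using (5.5). The integral in (3.2) is then at most $C\rho\log^{K-1}(2\rho)$. This proves A.5.

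It remains to compute the jumps. As $\gamma_k\to\pm\infty$, each $L_j$ tends to the logit probability on the corresponding reduced choice set. Thus $J_k(L)=P^{k+}-P^{k-}$. By (5.1) and Gronwall's inequality, the signs of the $\Delta_k^{jl}$ are constant near $\theta^*$, and so are the reduced sets.

In the second formula of (5.4), the terms with index $k$ tend to zero. The other terms tend to those of the same formula for the reduced set. All terms are bounded by $C(1+|\gamma_{-k}|)$, because
$$|\Delta_k^{jl}\gamma_k|\le|V_j-V_l|+C(1+|\gamma_{-k}|).$$
Dominated convergence gives $J_k(\nabla_\theta L)=\nabla_\theta J_k(L)$, and (5.3) follows. $\square$

### 5.2. The size of the simulation bias

The necessity of (4.6) depends on the condition $d\ne0$, which we now examine.

**Proposition 5.1.** *Consider the model (5.2), correctly specified with true value $\theta^*$, and with every $\sigma_k^*\ne0$.*

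*(i) If there are two alternatives and A.2 holds, then $d\ne0$.*

*(ii) Suppose that there are at least two alternatives and that, for each $k$, their attributes $X_{jk}$ are almost surely distinct. Then, for each $\sigma^*$, we have $d\ne0$ for almost every $\mu^*$.*

*Proof.* Write $P_j$ for the probability of alternative $j$. In case (i), let $Z=X_1-X_2$. The square of $P^{k+}-P^{k-}$ is $\mathbf 1\{Z_k\ne0\}$. Averaging (5.3) over the choice gives
$$d_k=E\big[\mathbf 1\{Z_k\ne0\}(P_1^{-2}-P_2^{-2})\nabla P_1\big].$$
Both $P_1-P_2$ and $(\mu^*,0)^T\nabla P_1$ have the sign of $Z^T\mu^*$. Hence $(\mu^*,0)^Td_k<0$ unless $Z_k\,Z^T\mu^*=0$ almost surely. In that exceptional case $\partial P_1/\partial\sigma_k=0$ almost surely. The information matrix $H$ would then be singular, contradicting A.2. Since every $\kappa_k$ is positive, $d\ne0$.

In case (ii), let $j_k^+$ and $j_k^-$ be the alternatives with the largest and smallest $k$-th attribute. The same computation gives $d=-\nabla\Lambda(\theta^*)$, where
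$$\Lambda(\theta)=\sum_k\kappa_kE\big[1/P_{j_k^+}+1/P_{j_k^-}\big].$$
Since the attributes are bounded, each $P_j$ extends holomorphically in $\mu$ to a fixed complex strip. There it is bounded and locally bounded away from zero, uniformly in the attributes. Thus $\Lambda$ is real analytic in $\mu$. By Fatou's lemma it tends to infinity as $\mu_1\to\infty$, so its gradient vanishes only on a null set of $\mu$. $\square$

Formula (4.4) is the Halton counterpart of formula (5.4) of [1]. The Monte Carlo variance of the simulated probability is replaced by
$$R^{-2}\sum_kv_k(R)(P^{k+}-P^{k-})^2.$$
This expression bears on both reservations mentioned in the introduction.

First, the dimension affects the constant but not the rate. By (3.12), a coordinate with a large base $p$ receives a weight $\kappa$ close to $p^2/(360\log p)$. Scrambling the digits changes only the factors $\tau(a)$.

Second, adding draws can increase the bias. Take a model as in Proposition 5.1(i), with $K=1$ and $p=2$. Since $v(2^n+1)=O(1)$, the bias term in (4.3) is $o(R^{-2}\log R)$ at $R=2^n+1$. The next larger element of $\mathcal R$ is $(1+o(1))R$, and there the bias has exact order $R^{-2}\log R$. We do not claim that this effect accounts for the finite-sample anomaly reported in [15].

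## 6. Conclusion

For regular Gaussian integrands, the variance of a randomly started Halton average is determined, up to $o(R^{-2}\log R)$, by the end values of the one-dimensional marginals and the digits of $R$. We have used this to obtain the bias and limiting distribution of the usual Halton estimator of mixed logit models satisfying A.5ml. For $R$ in a set of density one, and when $d\ne0$, the number of draws needed to match maximum likelihood falls from the pseudo-random threshold $I^{1/2}$ to exactly $I^{1/4}(\log I)^{1/2}$, in any fixed dimension.

Several questions remain open. When the start is deterministic and $R$ is divisible by high powers of the bases, as round numbers may be, we have only the sufficient condition of Theorem 4.1. The same is true for lognormal coefficients. Finally, our results are asymptotic with $K$ fixed, and the remainders may decay slowly. Bounds for moderate $R$, or for a dimension growing with $I$, would need further work.

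## References

1. F. Bastin, C. Cirillo, and Ph. L. Toint. Convergence theory for nonconvex stochastic programming with an application to mixed logit. Report 03/19, University of Namur, 2003.
2. C. R. Bhat. Quasi-random maximum simulated likelihood estimation of the mixed multinomial logit model. *Transportation Research B*, 35:677–693, 2001.
3. C. R. Bhat. Simulation estimation of mixed discrete choice models using randomized and scrambled Halton sequences. *Transportation Research B*, 37:837–855, 2003.
4. M. Griebel, F. Heiss, J. Oettershagen, and C. Weiser. Maximum approximated likelihood estimation. arXiv:1908.04110, 2019.
5. J. H. Halton. On the efficiency of certain quasi-random sequences of points in evaluating multi-dimensional integrals. *Numerische Mathematik*, 2:84–90, 1960.
6. P. Hellekalek. Regularities in the distribution of special sequences. *Journal of Number Theory*, 18:41–55, 1984.
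7. L.-F. Lee. Asymptotic bias in simulated maximum likelihood estimation of discrete choice models. *Econometric Theory*, 11:437–483, 1995.
8. M. B. Levin. On the upper bound of the $L_p$ discrepancy of Halton's sequence and the central limit theorem for Hammersley's net. arXiv:1806.11498, 2018.
9. D. Munger, P. L'Ecuyer, F. Bastin, C. Cirillo, and B. Tuffin. Estimation of the mixed logit likelihood function by randomized quasi-Monte Carlo. *Transportation Research B*, 46:305–320, 2012.
10. A. B. Owen. Halton sequences avoid the origin. *SIAM Review*, 48:487–503, 2006.
11. A. B. Owen. Randomized quasi-Monte Carlo integration. arXiv:2608.17143, 2026.
12. A. B. Owen and Z. Pan. Where are the logs? In *Advances in Modeling and Simulation*. Springer, 2022.
13. G. Pagès. Van der Corput sequences, Kakutani transforms and one-dimensional numerical integration. *Journal of Computational and Applied Mathematics*, 44:21–39, 1992.
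14. K. Train. Halton sequences for mixed logit. Working paper E00-278, University of California, Berkeley, 1999.
15. K. Train. *Discrete Choice Methods with Simulation*. Cambridge University Press, 2003.
16. X. Wang and F. J. Hickernell. Randomized Halton sequences. *Mathematical and Computer Modelling*, 32:887–899, 2000.
17. K. Yu. $p$-adic logarithmic forms and group varieties III. *Forum Mathematicum*, 19:187–280, 2007.
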